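# A maximum principle for shallow nets and the price of preserving spatial sparseness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep net of fixed size can be close to one on a cube and arbitrarily small outside it. We ask how small a shallow net can be outside a prescribed set. For sums of $n$ ridge functions on $[0,1]^d$ and an interior convex body of surface area $A$, we prove that the least ratio of the supremum outside the body to the total supremum is $\exp(-\Theta(\log n+(nA)^{1/(d-1)}))$. This is a maximum principle, uniform over all activation functions, directions and weights. We then determine the exact order of approximation of smooth sparse functions when the approximant must be small off the support. For supports that may reach the boundary, the exponent of $n$ changes at the sparsity levels $N,N^2,\dots,N^{d-1}$.

**Keywords:** approximation theory, shallow nets, ridge functions, localized approximation, sparse approximation, maximum principle.

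## 1. Introduction

Neural networks are often used to represent a response that is present on a few small regions and absent elsewhere. Such responses provide one of the oldest theoretical arguments for depth. Chui, Li and Mhaskar [3] proved that Heaviside nets with one hidden layer (shallow nets) cannot provide localized approximation in several variables, whereas two hidden layers can.

Lin [11] used a localizing net with two hidden layers and $2d+1$ neurons to approximate spatially sparse functions. Liu [12] added a third hidden layer in order to treat every order of smoothness. Their theorems contain two estimates. One bounds the approximation error. The other bounds the net away from the support of the target, a quantity that we call the *leakage*. In these constructions the leakage is lowered by increasing the weights, with no additional neurons. In particular, any negative power of the network size is obtained with polynomially bounded weights.

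For shallow nets, the classical obstruction says only that the leakage cannot be zero. It does not prevent the leakage from tending to zero at fixed width as the weights grow, the directions merge, or the activation changes. This suggests a question that, to our knowledge, has not been studied in this generality:

*How little can a shallow net with $n$ neurons leak, and how much accuracy must it give up to leak that little?*

We answer both parts in the uniform norm, with no restriction on the activation or the weights. The main tool is an inequality that propagates smallness into a corner of the support. Its proof combines a polynomial vanishing on the directions of the net, the two-constants theorem, and a bound for rational Fourier multipliers.

## 2. Main results

Let $d\ge2$, $X=[0,1]^d$ and $\|f\|_A=\sup_A|f|$. We write $a\asymp b$ if $ca\le b\le Ca$ for positive constants $c,C$. Put
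$$
\mathcal R_n=\Big\{\sum_{i=1}^n g_i(w_i\cdot x):\ w_i\in\mathbb S^{d-1},\ g_i\in C(\mathbb R)\Big\}.
$$
This set contains every shallow net $\sum_{i\le n}c_i\sigma(a_i\cdot x+b_i)$ with a continuous activation $\sigma$.

### 2.1. Localized approximation by shallow nets

The least leakage out of a set $S\subset X$ is
$$
\lambda_n(S)=\inf\Big\{\frac{\|g\|_{X\setminus S}}{\|g\|_X}:\ g\in\mathcal R_n,\ \|g\|_X\ne0\Big\}.
$$
A single ridge function can be supported near a vertex of $X$, so the position of $S$ matters.

**Assumption 1.** The set $S$ is compact and lies in $[\tau,1-\tau]^d$, where $0<\tau<1/2$.

**Theorem 2.1.** *Under Assumption 1, let $S$ be convex with nonempty interior and surface area $A(S)$. For all $n\ge d$,*
$$
\log\frac1{\lambda_n(S)}\asymp\log n+\big(nA(S)\big)^{1/(d-1)},
$$
*with constants depending only on $d$ and $\tau$.*

All proofs are given in Section 4.

**Corollary 2.2.** *Under Assumption 1, every $g\in\mathcal R_n$ satisfies*
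$$
\|g\|_X\le\exp\big(Cn^{1/(d-1)}\big)\,\|g\|_{X\setminus S},\qquad C=C(d,\tau).
$$
*If $S$ is a cube of side $1/N$ and $n\ge d$, then $\log(1/\lambda_n(S))\asymp\log n+n^{1/(d-1)}/N$.*

Thus, as $\varepsilon\to0$, localizing to such a cube with leakage $\varepsilon$ takes order $(N\log(1/\varepsilon))^{d-1}$ ridge functions. The deep net of [11] uses $2d+1$ neurons for every $N$ and $\varepsilon$. Our proof of the inequality in Corollary 2.2 also covers locally bounded Borel profiles, such as the Heaviside function, if suprema are read as essential suprema.

In odd dimensions, a standard sigmoid attains the exponent with small weights.

**Proposition 2.3.** *Let $d$ be odd, let $\sigma(t)=\pi^{-1/2}\int_{-\infty}^te^{-u^2}du$, and let $S\subset X$ have nonempty interior. For all large $n$ there is a shallow net $g$ with activation $\sigma$, at most $n$ neurons, and parameters bounded by $Cn^{1/(2d-2)}$, such that*
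$$
\|g\|_X\ge\tfrac12,\qquad \|g\|_{X\setminus S}\le\exp\big(-cn^{1/(d-1)}\big).
$$
*The constants depend only on $d$ and $S$.*

### 2.2. Sparse approximation by shallow nets

Let $r=k+v$ with $k\in\mathbb N_0$ and $0<v\le1$. As in [12], $Lip(r,c_0)$ consists of the $k$ times differentiable functions on $X$ whose partial derivatives of order $k$ are $v$-Hölder with constant $c_0$. Divide $X$ into $N^d$ closed cubes of side $1/N$, called cells. Let $\mathcal S(N,s)$ be the family of unions of $s$ cells.

**Assumption 2.** We have $S\in\mathcal S(N,s)$, $f\in Lip(r,c_0)$, and $f=0$ on $X\setminus S$.

Taking the supremum over all such pairs, define
$$
\mathcal E_n(N,s,\varepsilon)=\sup_{S,f}\ \inf\big\{\|f-g\|_X:\ g\in\mathcal R_n,\ \|g\|_{X\setminus S}\le\varepsilon\|f\|_X\big\}.
$$

**Theorem 2.4.** *There is $T_0=T_0(d)\ge1$ such that, for $n\ge2$, $N\ge8$, $1\le s\le(N/2)^d$ and $0<\varepsilon\le n^{-T_0}$,*
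$$
\mathcal E_n(N,s,\varepsilon)\asymp c_0\min\Big\{\frac{s^{1/d}}N,\ \frac{\log(1/\varepsilon)}{n^{1/(d-1)}}\Big\}^r,
$$
*with constants depending only on $d$ and $r$.*

**Corollary 2.5.** *Fix $N,s$ as above and $T\ge T_0$. For all large $n$,*
$$
\mathcal E_n(N,s,n^{-T})\asymp c_0\,(T\log n)^r\,n^{-r/(d-1)}.
$$
*For $\varepsilon_n\in(0,1)$, we have $\mathcal E_n(N,s,\varepsilon_n)\to0$ if and only if $\log(1/\varepsilon_n)=o(n^{1/(d-1)})$.*

Without a leakage constraint, ridge functions approximate $r$-smooth functions at the order $n^{-r/(d-1)}$ [7]. Requiring leakage $n^{-T}$ on the whole complement of the support therefore costs exactly a factor $(T\log n)^r$.

Finally, we allow the support to reach the boundary and measure the net on $X_0=[1/4,3/4]^d$. Let $\lambda_n(N,s)$ be the infimum of $\|g\|_{X\setminus S}/\|g\|_{X_0}$ over $S\in\mathcal S(N,s)$ and $g\in\mathcal R_n$ with $\|g\|_{X_0}\neq0$.

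**Theorem 2.6.** *There is $c_d>0$ such that, if $j\in\{0,\dots,d-2\}$ and $N^j\le s\le c_dN^{j+1}$, then*
$$
\log\frac1{\lambda_n(N,s)}\asymp n^{1/(d-1-j)}\qquad(n\ge d),
$$
*with constants depending only on $d$ and $N$. If $N^{d-1}\le s<N^d$, then $\lambda_1(N,s)=0$.*

## 3. Related work

The closest results on localization are the impossibility theorem of [3] and the deep constructions of [4, 11, 12]. Recently, Grohs and Trödler [8] constructed tanh bumps whose tails decrease exponentially with the depth. For shallow nets on $\mathbb R^d$, van Nuland [17] proved uniform approximation of all continuous functions vanishing at infinity, so the leakage can tend to zero as the width grows. Theorem 2.1 gives the best possible speed on a cube.

Lower bounds for ridge approximation [7, 9] and for depth separation [5] concern the total error. They do not bound the leakage, since a net may leak very little while approximating a given target poorly. We use two standard ideas from this literature; see also [18]. The Fourier transform of a ridge sum is supported on $n$ lines, and every polynomial vanishing on these lines gives a differential equation for the sum.

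Corollary 2.2 is analogous to the Turán–Nazarov inequality [16], which is uniform in the frequencies of an exponential sum and has a constant exponential in the number of terms. Ridge sums form an infinite-dimensional space even when their directions are fixed, and for $d\ge3$ our exponent is sublinear in $n$. Our use of harmonic measure follows the proof of the Logvinenko–Sereda theorem [13]; see [10] for sharp forms of that theorem. Lemma 4.1 is a known estimate from control theory [1, 6]. The new step is to construct approximate annihilators that depend rationally on the frequency. This gives uniform-norm estimates without any separation of the directions.

The constructions for Theorems 2.1, 2.4 and 2.6 choose their profiles freely. By Maiorov and Pinkus [14], they can be reproduced to any accuracy by $3n$ neurons with one special analytic sigmoid, without control of the weights. For the logistic function and a fixed interior cube, the polynomial emulation of [15] gives leakage $\exp(-cn^{1/d})$. We do not determine the best exponent for that particular activation, nor the dependence on $N$ in Theorem 2.6.

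## 4. Proofs

We write $\hat h(\xi)=\int h(y)e^{\mathrm i\xi\cdot y}dy$, $e_\eta(y)=e^{\mathrm i\eta\cdot y}$ and $D=-\mathrm i\nabla$. A rational function has degree at most $K$ if its numerator and denominator do. Given unit vectors $w_1,\dots,w_n$, let $\pi_i$ be the orthogonal projection onto $w_i^\perp$, and put $\delta(\xi)=\min_i|\pi_i\xi|$.

### 4.1. A corner inequality for shallow nets

**Lemma 4.1.** *Let $b$ be a complex rational function on $\mathbb R$ of degree at most $K$, with $|b|\le1$. Then $b=\hat\mu$ for a measure of total variation at most $2K+1$.*

**Proof.** Partial fractions give $b=b(\infty)+\hat\kappa$, where $\kappa$ is a decaying exponential polynomial on each half-line. The orders $K_\pm$ of these exponential polynomials satisfy $K_++K_-\le K$.

The operator on $L^2(0,\infty)$ with kernel $\kappa(t+t')$ has rank at most $K_+$. It is obtained from the multiplier $b$ by a reflection and restrictions, so its norm is at most one. Its singular value decomposition reads
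$$
\kappa(t+t')=\sum_{l\le K_+}\gamma_l\,u_l(t)v_l(t'),
$$
with $0\le\gamma_l\le1$ and continuous unit vectors $u_l,v_l$. Setting $t=t'$ and applying Cauchy–Schwarz gives $\int_0^\infty|\kappa|\le2K_+$. The other half-line is treated in the same way. ∎

**Lemma 4.2.** *Let $b$ be rational on $\mathbb R^d$ of degree at most $K$, with $|b|\le(1+\delta)^{-d+1/2}$ almost everywhere. Let $h\in L^\infty$ be supported in a ball of radius $R_0$, and define $H\in L^2$ by $\hat H=b\hat h$. Then*
$$
\|H\|_\infty\le C(d,R_0)\,n(K+n)\,\|h\|_\infty.
$$

**Proof.** Put $\omega_i=(1+|\pi_i\xi|^2)^{-d}$ and $b_i=b\,\omega_i/\sum_l\omega_l$. Then $b=\sum_i b_i$, and $b_i$ has degree at most $K+2dn$. Since $\sum_l\omega_l\ge(1+\delta^2)^{-d}$ and $\delta\le|\pi_i\xi|$,
$$
|b_i(\xi)|\le C(1+|\pi_i\xi|)^{-d+1/2}.
$$

Fix $i$ and define $H_i$ by $\hat H_i=b_i\hat h$. Rotate so that $w_i$ is the last coordinate vector, and let a tilde denote the Fourier transform in the first $d-1$ variables. Then $|\tilde h(\xi',x_d)|\le C\|h\|_\infty$.

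For almost every $\xi'$, the function $\tilde H_i(\xi',\cdot)$ is the convolution of $\tilde h(\xi',\cdot)$ with the measure whose transform is $b_i(\xi',\cdot)$. Lemma 4.1 gives
$$
|\tilde H_i(\xi',x_d)|\le C(K+n)(1+|\xi'|)^{-d+1/2}\|h\|_\infty.
$$
The right side is integrable over $\mathbb R^{d-1}$. Fourier inversion and summation over $i$ finish the proof. ∎

All our lower bounds on the leakage follow from the next statement.

**Proposition 4.3.** *Let $n\ge2$ and $0<\tau\le1$. Let $S\subset[0,d]^d$ be nonempty and compact, and put $\Omega=\{x:\operatorname{dist}(x,S)\le\tau\}$. Suppose that $m_1,\dots,m_{d-1}\in\{1,\dots,n\}$ satisfy $\prod_{j<d}(m_j+1)>n$. Put $m_d=\sum_{j<d}m_j$ and $m=(m_1,\dots,m_d)$.*

*If $g\in\mathcal R_n$, $0<\varepsilon\le1$, $\|g\|_S\le1$ and $\|g\|_{\Omega\setminus S}\le\varepsilon$, then*
$$
|g(x)|\le n^C\varepsilon^\theta e^{m\cdot x}\qquad(x\in S),
$$
*where $C,\theta>0$ depend only on $d$ and $\tau$.*

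**Proof.** Let $C_\Omega$ be the space of continuous complex functions on $\mathbb R^d$ supported in $\Omega$, with norm
$$
\|u\|_*=\max\{\|u\|_S,\ \varepsilon\|u\|_\Omega\}.
$$
By hypothesis, $\|gu\|_\infty\le\|u\|_*$. We shall approximate a weighted cutoff $\chi$ in this norm by functions that annihilate $ge_\xi$, and then choose the approximants rationally in $\xi$.

*Step 1: the cutoff and the annihilators.* Convolve the indicator of the $\tau/(2n)$-neighbourhood of $S$ with $dn$ standard mollifiers of radius $\tau/(2dn^2)$. Multiply the result by $e^{-m\cdot x}$ and call the product $\chi$. Then $\chi\in C_\Omega$ is smooth and equals $e^{-m\cdot x}$ on $S$. On its support, $x_j\ge-1/n$ for all $j$, so $e^{-m\cdot x}\le e^{2d}$.

Apply the Leibniz rule, placing at most one derivative on each mollifier. For unit vectors $v_1,\dots,v_l$ this gives
$$
\|\partial_{v_1}\cdots\partial_{v_l}\chi\|_\infty\le CR^l\qquad(0\le l\le dn),\quad\text{where } R=Cn^2.\tag{4.1}
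$$

Let $\mathcal I$ be the ideal of complex polynomials vanishing on all the lines $\mathbb Rw_i$. The homogeneous polynomials of degree $m_d$ that have degree at most $m_j$ in the $j$th variable form a space of dimension $\prod_{j<d}(m_j+1)>n$. Hence this space contains a nonzero $P\in\mathcal I$.

Put $\ell=\tau/(3d)$, $Q=[0,\ell]^d$ and $Y=\{x-y:x\in S,\ y\in Q\}$. Then $Y+Q\subset\Omega$. Let $L=L(d,\tau)$ be a large integer, to be fixed in Step 2. Let $\Pi$ be the space of complex polynomials of degree less than $Lm_j$ in each $x_j$. Let $\Pi_0$ consist of those divisible by $\prod_j(x_j(\ell-x_j))^{m_j}$. For $u\in\Pi_0$, differentiation produces no boundary terms:
$$
P(D+\xi)(u1_Q)=(P(D+\xi)u)1_Q.\tag{4.2}
$$

Put $Z=\prod_j[-Lm_j,Lm_j]$. For $\eta\in Z$ and $x\in Y$ we have $|\eta\cdot x|\le Cn$. By Taylor's formula, there is an integer $M$ with $n\le M\le C(n+\log(1/\varepsilon))$ such that every $e_\eta$, $\eta\in Z$, is within $\varepsilon$ on $Y$ of a polynomial $p_\eta$ of degree at most $M$.

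Let $\mathcal U$ be the span of the convolutions $(u1_Q)*(p1_Y)$ with $u\in\Pi_0$ and $\deg p\le M$. For $\xi\in\mathbb R^d$ define
$$
V_\xi=\{q(D+\xi)\chi+P(D+\xi)U:\ q\in\mathcal I,\ \deg q\le dn,\ U\in\mathcal U\}.
$$
Let $E\subset C_\Omega$ be spanned by the derivatives of $\chi$ of order at most $dn$ and by the convolutions $(u1_Q)*(p1_Y)$ with $u\in\Pi$ and $\deg p\le M$. Then $J=\dim E\le M^C$, and (4.2) shows that $V_\xi\subset E$ for all $\xi$. Moreover,
$$
\int g\,e_\xi\,\phi=0\qquad(\phi\in V_\xi).\tag{4.3}
$$
Indeed, $e_\xi\,q(D+\xi)u=q(D)(e_\xi u)$, and $q(-D)g=0$ for $q\in\mathcal I$. Integration by parts proves (4.3) for smooth profiles. Approximating the profiles locally in $L^1$ proves it in general.

*Step 2: a bound at almost every frequency.* We claim that, for some $\theta_0=\theta_0(d,\tau)\in(0,1)$,
$$
\operatorname{dist}_*(\chi,V_\xi)\le C\varepsilon^{\theta_0}\qquad\text{whenever }P(\xi)\ne0.\tag{4.4}
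$$

On $\Pi$, the operator $P(D+\xi)$ equals $P(\xi)$ plus a nilpotent operator, so it is invertible. Hence $W=P(D+\xi)\Pi_0$ has codimension
$$
\big(L^d-(L-2)^d\big)\prod_jm_j\le2dL^{d-1}\prod_jm_j
$$
in $\Pi$. Taking norms and orthogonal projections in $L^2(Q)$, Plancherel's theorem gives
$$
\int_{\mathbb R^d}\|\operatorname{proj}_{\Pi\ominus W}e_\eta\|^2d\eta=(2\pi)^d\dim(\Pi\ominus W)\le\frac{2d\pi^d}L|Z|.\tag{4.5}
$$

For $\eta\in Z$ and $x\in Q$ we have $|\eta_jx_j|\le Lm_j/6$. The first $Lm_j$ Taylor terms therefore approximate $e^{\mathrm i\eta_jx_j}$ within $2^{-L}$. For large $L$ it follows that $\|\operatorname{proj}_\Pi e_\eta\|^2\ge\frac34|Q|$ on $Z$. By (4.5) and Chebyshev's inequality, we can fix $L=L(d,\tau)$ so that the set
$$
G=\{\eta\in Z:\ \|\operatorname{proj}_We_\eta\|^2\ge|Q|/2\}
$$
has measure at least $|Z|/2$.

For $\eta\in G$ put $\nu_\eta=\operatorname{proj}_We_\eta/\|\operatorname{proj}_We_\eta\|^2$. Then $\int_Q\nu_\eta e_{-\eta}=1$ and $\|\nu_\eta\|_{L^1(Q)}\le\sqrt2$. By (4.2), the function $\phi_\eta=(\nu_\eta1_Q)*(p_\eta1_Y)$ belongs to $V_\xi$. Since $x-Q\subset Y$ for $x\in S$, it satisfies
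$$
\|\phi_\eta-e_\eta\|_S\le\sqrt2\,\varepsilon,\qquad\|\phi_\eta\|_\Omega\le3.\tag{4.6}
$$

Let $\Lambda$ be a functional of norm at most one on $(C_\Omega,\|\cdot\|_*)$ that vanishes on $V_\xi$. The Hahn–Banach and Riesz theorems give
$$
\Lambda(u)=\int_Su\,d\mu_0+\varepsilon\int_\Omega u\,d\mu_1,\qquad\|\mu_0\|+\|\mu_1\|\le1.
$$
Consider the entire function $F(\zeta)=\int_Se^{\mathrm i\zeta\cdot x}d\mu_0(x)$. Since $S$ lies in the positive orthant, $|F|\le1$ when all $\operatorname{Im}\zeta_j\ge0$. By (4.6), $|F|\le3\varepsilon$ on $G$. Poisson's inequality in each variable yields
$$
\log|F(\mathrm im)|\le\int_{\mathbb R^d}\log|F(\eta)|\prod_j\frac{m_j}{\pi(m_j^2+\eta_j^2)}\,d\eta.
$$
The product Poisson measure of $G$ is at least
$$
\theta_0=\frac12\Big(\frac{2L}{\pi(1+L^2)}\Big)^d.
$$
Thus $|F(\mathrm im)|\le3\varepsilon^{\theta_0}$. Since $\chi=e^{-m\cdot x}$ on $S$, we get $|\Lambda(\chi)|\le|F(\mathrm im)|+C\varepsilon\le C\varepsilon^{\theta_0}$. Duality proves (4.4).

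*Step 3: decay away from the lines.* Suppose that $\delta=\delta(\xi)\ge nR$. Put $v_i=\pi_i\xi/|\pi_i\xi|^2$ and
$$
q(z)=\prod_{i=1}^n\big(1-(v_i\cdot(\xi-z))^d\big).
$$
Since $v_i\cdot\xi=1$ and $v_i\cdot w_i=0$, we have $q\in\mathcal I$. Also $q(D+\xi)=\prod_i(1-(-v_i\cdot D)^d)$ and $|v_i|\le1/\delta$. Expanding the product and using (4.1), we obtain
$$
\|q(D+\xi)\chi-\chi\|_*\le C\big((1+(R/\delta)^d)^n-1\big)\le Cn(R/\delta)^d.
$$

When $\delta<nR$, use $0\in V_\xi$ instead. In both cases, $\operatorname{dist}_*(\chi,V_\xi)\le n^C(1+\delta)^{-d}$. A weighted geometric mean with (4.4) gives, for almost every $\xi$,
$$
\operatorname{dist}_*(\chi,V_\xi)\le n^C\varepsilon^{2\theta}(1+\delta(\xi))^{-d+1/2},\qquad\theta=\frac{\theta_0}{4d}.\tag{4.7}
$$

*Step 4: rational selection.* Choose an Auerbach basis $u_1,\dots,u_J$ of $(E,\|\cdot\|_*)$. Thus the basis vectors and their coordinate functionals all have norm one. Give $E$ the inner product in which this basis is orthonormal, and write
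$$
\chi-\operatorname{proj}_{V_\xi}\chi=\sum_{l=1}^Ja_l(\xi)u_l.
$$
The Euclidean norm is at most $\sqrt J\|\cdot\|_*$, so $|a_l(\xi)|\le\sqrt J\operatorname{dist}_*(\chi,V_\xi)$.

The space $V_\xi$ is spanned by finitely many $E$-valued polynomials in $\xi$ of degree at most $dn$. Choose a largest subfamily whose Gram determinant is not identically zero on $\mathbb R^d$. Off the zero set of this determinant, the subfamily is a basis of $V_\xi$. By Cramer's rule, each $a_l$ agrees almost everywhere with a rational function of degree at most $2dnJ$.

By (4.3),
$$
\widehat{g\chi}=\sum_{l=1}^Ja_l\,\widehat{gu_l}.
$$
Each $gu_l$ is supported in $\Omega$ and bounded by one. Lemma 4.2 and (4.7) give $\|g\chi\|_\infty\le M^C\varepsilon^{2\theta}$. Since $M\le C(n+\log(1/\varepsilon))$ and $n\ge2$, this is at most $n^{C'}\varepsilon^\theta$. Restricting to $S$ completes the proof. ∎

### 4.2. Proof of Theorem 2.1

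We need the classical Chebyshev needle polynomials; see [2] for the underlying polynomial inequalities.

**Lemma 4.4.** *For $l\in\mathbb N$ and $0<h\le d$ there is a polynomial $p_{l,h}$ of degree at most $l$ such that $p_{l,h}(0)=1$, $0\le p_{l,h}\le1$ on $[-d,d]$, and $p_{l,h}(t)\le16e^{-lh/(3d)}$ for $h\le|t|\le d$.*

**Proof.** Let $T_a$ be the Chebyshev polynomial of degree $a=\lfloor l/4\rfloor$, and take
$$
p_{l,h}(t)=\Big(\frac{T_a(1+(h^2-t^2)/d^2)}{T_a(1+h^2/d^2)}\Big)^2.
$$
The claims follow because $|T_a|\le1$ on $[0,1]$, $T_a$ is nondecreasing on $[1,\infty)$, and $T_a(1+u^2)\ge\frac12(1+u)^a\ge2^{au-1}$ for $0\le u\le1$. ∎

**Proof of Theorem 2.1.** By John's ellipsoid theorem, $S$ lies in a rectangular box with sides $\rho_1\ge\dots\ge\rho_d$ whose concentric copy, scaled by $d^{-3/2}$, lies in $S$. In particular, $\rho_1\le d^2$. Surface area is monotone on convex bodies, so
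$$
K:=(n\rho_1\cdots\rho_{d-1})^{1/(d-1)}\asymp(nA(S))^{1/(d-1)}.
$$
Rigid motions preserve $\mathcal R_n$, so we may use coordinates along the edges of this box.

*Step 1: every net leaks.* Translate so that $\min_Sx_j=0$ for each $j$. Then $0\le x_j\le\min\{\rho_j,\sqrt d\}$ on $S$. For $j<d$ put $m_j=\min\{n,\lceil K/\rho_j\rceil\}$. These integers satisfy the hypothesis of Proposition 4.3. On $S$, both $m_jx_j$ and $m_jx_d$ are at most $K+\sqrt d$ for $j<d$. Hence $m\cdot x\le2d(K+\sqrt d)$.

Suppose that $\|g\|_X=1$ and $\|g\|_{X\setminus S}\le\varepsilon$ with $0<\varepsilon<1$. Then $\|g\|_S=1$, and $\Omega\subset X$ by Assumption 1. Proposition 4.3 gives $1\le n^C\varepsilon^\theta e^{2d(K+\sqrt d)}$. Therefore $\log(1/\lambda_n(S))\le C(\log n+K)$.

*Step 2: the logarithmic term.* Now put the origin at the centre of the box. Choose $n$ directions, any $d$ of which are linearly independent, and let
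$$
g(x)=\sum_{i=1}^n\max\{0,\,1-|w_i\cdot x|/t\}.
$$
For small $t>0$, the intersection of any $d$ of the supporting slabs lies in $S$. Since $g(0)=n$, we get $\lambda_n(S)\le(d-1)/n$. Thus $\log(1/\lambda_n(S))\ge c\log n$ for $n\ge d$.

*Step 3: the surface term.* By Step 2, we may assume that $K$ exceeds a large constant. Put $h_j=d^{-3/2}\rho_j/2$. For $j<d$ let $l_j=\lfloor K/\rho_j\rfloor-1$, and choose any integer $l_d\ge K/\rho_d$. The polynomial $p(x)=\prod_jp_{l_j,h_j}(x_j)$ satisfies $p(0)=1$ and $\|p\|_{X\setminus S}\le16e^{-cK}$.

Write $x=(x',x_d)$. Each monomial $(x')^\beta x_d^l$ of $p$ is a constant multiple of
$$
\partial_a^\beta(x_d+a\cdot x')^{l+|\beta|}\big|_{a=0}.
$$
Replace these derivatives by forward difference quotients of step $t$. This gives a ridge sum with directions $(t\gamma,1)$, where $\gamma\in\mathbb Z^{d-1}$ and $0\le\gamma_j\le l_j$. There are $\prod_{j<d}(l_j+1)\le n$ such directions, and the sum tends to $p$ uniformly on $X$ as $t\to0$. Hence $\lambda_n(S)\le16e^{-cK}$. Together with Step 2, this proves the theorem. ∎

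**Proof of Corollary 2.2.** Apply Theorem 2.1 to $[\tau,1-\tau]^d$ and to the cube of side $1/N$. For $n<d$, use $\mathcal R_n\subset\mathcal R_d$. ∎

**Proof of Proposition 2.3.** Let $\Delta$ be the forward difference of step one. Choose $b$ with $\Delta^d\sigma(b)\ne0$ and put $\phi(t)=\Delta^d\sigma(t+b)/\Delta^d\sigma(b)$. This function uses $d+1$ neurons. It is entire, with $|\phi(z)|\le Ce^{C|z|^2}$ on $\mathbb C$ and $|\phi(t)|\le Ce^{-t^2/2}$ on $\mathbb R$. It is a difference of order $d-1$ of a rapidly decreasing function, so its moments of order at most $d-2$ vanish.

The mean of $\phi(w\cdot y)$ over $w\in\mathbb S^{d-1}$ is
$$
\Phi(y)=C_d\int_{-1}^1\phi(|y|u)(1-u^2)^{(d-3)/2}du,\qquad\Phi(0)=1.
$$
Since $d$ is odd, the weight is a polynomial of degree $d-3$. The same integral over $\mathbb R$ therefore vanishes for $y\ne0$. Estimating the tails gives $|\Phi(y)|\le Ce^{-|y|^2/4}$.

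By Tchakaloff's theorem, the spherical mean has a cubature formula with at most $Cl^{d-1}$ nodes $w_i$ and positive weights $c_i$ that is exact for polynomials of degree at most $l$. Take an interior point $x_0$ of $S$ and put
$$
g(x)=\sum_ic_i\,\phi\big(\kappa\sqrt l\;w_i\cdot(x-x_0)\big).
$$
On $|t|\le\kappa\sqrt{dl}$, Cauchy's estimate bounds the error of the degree $l$ Taylor polynomial of $\phi$ by $Ce^{C\kappa^2l}2^{-l}$. For a small $\kappa=\kappa(d)$, it follows that
$$
\big|g(x)-\Phi\big(\kappa\sqrt l\,(x-x_0)\big)\big|\le Ce^{-l/2}\qquad(x\in X).
$$
Take $l=\lfloor cn^{1/(d-1)}\rfloor$ with $c$ small. ∎

### 4.3. Proof of Theorem 2.4

By homogeneity, we may assume that $c_0=1$. Write $\bar n=n^{1/(d-1)}$.

*Step 1: the lower bound.* Let $z$ be the point with all coordinates equal to $\lceil N/8\rceil/N$. Choose $S\in\mathcal S(N,s)$ with
$$
z+[0,\lfloor s^{1/d}\rfloor/N]^d\subset S\subset z+[0,\lceil N/2\rceil/N]^d\subset[1/8,7/8]^d.
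$$
We use Proposition 4.3 with origin $z$, $\tau=1/8$, and $m_j=\lceil\bar n\rceil$ for $j<d$. Then $\sum_{j\le d}m_j\le4d\bar n$. Put
$$
h=\min\Big\{\frac{\lfloor s^{1/d}\rfloor}N,\ \frac{\theta\log(1/\varepsilon)}{8d\bar n}\Big\},\qquad f(x)=h^r\varphi\Big(\frac{x-z}h\Big).
$$
Here $\varphi\in C_c^\infty((0,1)^d)$ is a fixed nonzero function whose derivatives of order $k$ have $v$-Hölder constant at most one on $\mathbb R^d$. The pair $(S,f)$ satisfies Assumption 2.

Suppose that $g\in\mathcal R_n$ meets the leakage constraint and that $\|f-g\|_X\le\|f\|_X/2$. Apply Proposition 4.3 to $g/(2\|f\|_X)$ at a maximum point of $|f|$. This gives
$$
\tfrac14\le n^C\varepsilon^\theta e^{4d\bar nh}\le n^C\varepsilon^{\theta/2},
$$
which is false if $T_0\ge2(C+3)/\theta$. Hence $\mathcal E_n\ge ch^r$.

*Step 2: the zero approximant.* Let $(S,f)$ satisfy Assumption 2. The Taylor polynomial $P_y$ of $f$ of degree $k$ at $y\in X$ satisfies $|f(x)-P_y(x)|\le C|x-y|^r$ on $X$. It vanishes identically when $y\notin S$. Therefore
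$$
|f(x)|\le C\operatorname{dist}(x,X\setminus S)^r.\tag{4.8}
$$
Comparing volumes gives $\operatorname{dist}(x,X\setminus S)\le Cs^{1/d}/N$. So $g=0$ attains the first term of the minimum.

*Step 3: localized Taylor polynomials.* For the second term we follow the scheme of [12], with a polynomial kernel in place of the deep localizer. Put $h=B\log(1/\varepsilon)/\bar n$, where $B=B(d,r)$ is large. If $h\ge1$ or $\|f\|_X\le h^r$, then $g=0$ has error at most $Ch^r$. Assume otherwise. In particular, $\bar n>B\log2$.

Let $l=\lfloor\bar n/(2d)\rfloor$ and
$$
\Psi(u)=\Big(\int_{-1}^1p_{l,h}\Big)^{-d}\prod_{j=1}^dp_{l,h}(u_j).
$$
Markov's inequality gives $\int_{-1}^1p_{l,h}\ge cn^{-2}$. Thus $\Psi$ is nonnegative, has integral one over $[-1,1]^d$, and satisfies
$$
\Psi\le\beta:=Cn^{2d}\varepsilon^{cB}\qquad\text{on }[-2,2]^d\setminus[-h,h]^d,
$$
with $c,C$ independent of $B$.

For $y\in[-1,2]^d$ let $\bar y$ be the nearest point of $X$. Put $\tilde P_y=P_{\bar y}$ if $\operatorname{dist}(\bar y,X\setminus S)>\sqrt d\,h$, and $\tilde P_y=0$ otherwise. Define
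$$
g(x)=\int_{[-1,2]^d}\tilde P_y(x)\Psi(x-y)\,dy.
$$
This is a polynomial of degree at most $a=dl+k\le\bar n-1$. Powers of the linear forms $x_d+\gamma\cdot x'$, with $\gamma\in\{0,\dots,a\}^{d-1}$, span all polynomials of degree at most $a$ [18]. Hence $g\in\mathcal R_n$.

Let $x\in X$. If $x-y\in[-h,h]^d$, then $|x-\bar y|\le\sqrt d\,h$. Taylor's estimate or (4.8) then gives $|\tilde P_y(x)-f(x)|\le Ch^r$. If in addition $x\notin S$, then $\tilde P_y=0$. For the remaining $y$, we use $|\tilde P_y(x)|+|f(x)|\le C$. Altogether,
$$
\|f-g\|_X\le C(h^r+\beta),\qquad\|g\|_{X\setminus S}\le C\beta.
$$
Since $\varepsilon\le1/n\le\min\{1/2,h\}$, a large $B$ ensures that $C\beta\le\varepsilon h^r\le\varepsilon\|f\|_X$. Thus $g$ meets the leakage constraint and has error at most $Ch^r$. ∎

**Proof of Corollary 2.5.** The first claim is the case $\varepsilon=n^{-T}$. For sufficiency in the second, apply the theorem with $\min\{\varepsilon_n,n^{-T_0}\}$. For necessity, apply its lower bound along a subsequence on which $\log(1/\varepsilon_n)\ge cn^{1/(d-1)}$. ∎

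### 4.4. Proof of Theorem 2.6

The hypothesis implies $N\ge1/c_d$, so we may assume that $t=2\sqrt d/N\le1/20$. Fix $S\in\mathcal S(N,s)$ and $x\in X_0$. Choose a uniformly random affine subspace $F$ of dimension $d-j$ through $x$ and, independently, a uniform radius $\rho\in[1/10,1/5]$. Let $B$ be the closed ball in $F$ with centre $x$ and radius $\rho$.

If the relative boundary of $B$ passes within $t$ of a given point $z$, then
$$
\big|\rho-|z-x|\big|\le t,\qquad|z-x|\ge1/20,\qquad\operatorname{dist}(z,F)\le t.
$$
This has probability at most $Ct\cdot t^j$. For small $c_d$, a union bound over the centres of the $s$ cells gives a ball whose relative boundary is farther than $t$ from every centre. The outer collar of $B$ in $F$, of width $1/N$, then lies in $X\setminus S$.

The restriction to $F$ of any $g\in\mathcal R_n$ is a sum of $n$ ridge functions. Apply Proposition 4.3 to $B$ in dimension $d-j\ge2$, with $\tau=1/N$ and $m_1=\dots=m_{d-j-1}=\lceil n^{1/(d-1-j)}\rceil$. As in Step 1 of the proof of Theorem 2.1, we obtain
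$$
|g(x)|\le\|g\|_B\le\exp\big(Cn^{1/(d-1-j)}\big)\|g\|_{X\setminus S},\qquad C=C(d,N).
$$

For the converse, choose a cell $B'\subset[1/4,3/4]^{d-j}$ of the partition of $[0,1]^{d-j}$. The set $B'\times[0,1]^j$ consists of $N^j$ cells, so it lies in some $S\in\mathcal S(N,s)$. Apply Theorem 2.1 to $B'$, and regard the resulting ridge sums as independent of the last $j$ variables. Their moduli attain their maxima in $X_0$, so $\lambda_n(N,s)\le\exp(-cn^{1/(d-1-j)})$.

Finally, a full layer of $N^{d-1}$ cells containing the centre of $X$ supports a continuous function of one coordinate that is not identically zero on $X_0$. This proves the last assertion. ∎
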